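# Bayes-Optimal Coexistence at One Parameter per Fact: One-Layer Decoders with Gaussian Inputs and Non-Flat Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many arbitrary real-valued facts a one-layer decoder can memorize exactly while staying asymptotically Bayes-optimal on a rule. We use the Gaussian model of Anonymous (2026), with token dimension $d$, $H$ scalar heads, MLP width $W_f$, and $N\sim H(3d+W_f)$ parameters. That paper stores $W_f/3$ facts.

Assume that $H\to\infty$, $H\le d$ and $W_f\ge4$, and that the attention score map is *non-flat*, meaning that it vanishes to finite order at the origin. We prove that, with high probability over the fact locations, $(1-\varepsilon)N$ facts with arbitrary bounded residuals can be stored with excess risk $O(N^{-c\varepsilon^2})$ and weights polynomial in $N$. The leading constant is optimal, and with such weights no superpolynomial rate is possible when the number of facts is proportional to $N$. Without non-flatness we store $(1-\varepsilon)H(d+W_f)$ facts, which is asymptotically optimal within a factor of three. These are existence results.

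## 1. Introduction

A model that has learned a rule may also have to remember exceptions to it. The exceptions consume parameters, and they can disturb predictions on ordinary inputs. One might expect that avoiding the disturbance requires many spare parameters. We ask how many facts a decoder of a given size can hold before its risk on the rule has to rise.

Farné et al. (2026) introduced a solvable model of rules and facts. Anonymous (2026), our source paper, posed the question for a causal decoder and obtained exponentially small excess risk with three ReLU units per fact. That construction spends more than $3H$ parameters on each of the $m$ facts and needs $H\gtrsim\log m$. Interpolation alone is much cheaper: a constant number of parameters per value suffices in two-layer networks (Baum, 1988; Bubeck et al., 2020; Madden & Thrampoulidis, 2023). Those theorems do not bound population risk. In linear regression, harmless interpolation of noise does require the number of parameters per sample to diverge (Muthukumar et al., 2019).

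We show that the decoder needs no such surplus. For Gaussian inputs, non-flat scores, polynomial weights, $W_f\ge4$ and $1\ll H\le d$, coexistence persists up to $(1-\varepsilon)N$ facts. To reach this point, nearly every query, key, value and MLP weight must carry one fact, and the heads that store facts must also supply the features read by the MLP.

**Contributions.** Theorem 3.1 proves this result, together with a version for all score maps of the source paper that loses at most a factor of three. Theorem 3.2 gives converses for the number of facts and for the rate. Theorem 3.4 treats lighter loads and smaller weights. It recovers the source paper's exponential bound with fewer units and extends it to widths well below $m$.

## 2. Setup and Definitions

We use the model of the source paper. An input $X=(x_1,\dots,x_L)$ has independent $\mathcal N(0,I_d)$ tokens, with $L\ge2$ fixed. Its law is $P_X$, and $z_t=(x_t,e_t)\in\mathbb R^{d+L}$ appends the position. The score map $\psi$ is $C^2$ and not identically zero, with $\psi(0)=0$ and $\psi',\psi''$ bounded. A head with query $\mathsf q$, key $\mathsf k$ and value $\mathsf v$ outputs
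$$\sum_{t<L}\psi\big(\langle\mathsf q,z_L\rangle\langle\mathsf k,z_t\rangle\big)\langle\mathsf v,z_t\rangle .$$
Let $A(X)\in\mathbb R^H$ collect the head outputs, and let $\sigma(u)=\max(u,0)$. The decoder computes
$$f_\Theta(X)=c+\langle w,A(X)\rangle+\sum_{j=1}^{W_f}\alpha_j\,\sigma(\langle b_j,A(X)\rangle-\tau_j).$$
In the class $\mathcal T_{\rm dec}(H,W_f,B)$, every parameter vector and scalar has norm at most $B$. The number of parameters is
$$N=3H(d+L)+H+1+W_f(H+2),$$
so $N\sim H(3d+W_f)$ as $d,H\to\infty$.

The Bayes rule $f^\star$ is a linear combination of a fixed number $r\ge1$ of heads with bounded parameters. Responses equal $f^\star(X)$ plus independent centered noise of finite variance. The content parts of the teacher's vectors span a subspace $U_\star\subset\mathbb R^d$. We put $D=\dim U_\star^\perp\ge d-3r$.

A fact set $F_m$ has i.i.d. locations $X^1,\dots,X^m\sim P_X$ and values $f^\star(X^\mu)+\delta_\mu$. The residual vector $\delta$ is *admissible* if $\|\delta\|_\infty\le B_\delta$, where $B_\delta\ge1$ is fixed. The *Bayes-coexistence gap* is the least excess squared risk of a decoder that fits every fact. By Bayes orthogonality (Anonymous, 2026, Theorem 3.1), it equals
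$$\Delta_{F_m}=\inf\big\{\|f-f^\star\|_{L^2(P_X)}^2:\ f\in\mathcal T_{\rm dec}(H,W_f,B),\ (f-f^\star)(X^\mu)=\delta_\mu\ \forall\mu\big\},$$
with $\inf\emptyset=+\infty$.

**Definition 2.1 (Non-flat score).** The map $\psi$ is *non-flat* if $\psi(u)=\kappa u^p+O(|u|^{p+1})$ as $u\to0$, for some integer $p\ge1$ and some $\kappa\ne0$.

This holds whenever $\psi'(0)\ne0$ and whenever $\psi$ is real-analytic. Throughout, "with high probability" means with probability tending to one as $d\to\infty$.

## 3. Main Results

### 3.1. Coexistence up to the Parameter Count

**Theorem 3.1 (One parameter per fact).** There are an absolute constant $c>0$ and a constant $C=C(\psi)$ with the following property. Fix $\varepsilon\in(0,1)$, and let $H\to\infty$, $H\le d$, $W_f\ge4$ and $B\ge N^C$. Suppose that either

- **(a)** $\psi$ is non-flat and $m\le(1-\varepsilon)N$, or
- **(b)** $m\le(1-\varepsilon)H(d+W_f)$.

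Then, with high probability over the locations, all admissible $\delta$ simultaneously satisfy
$$\Delta_{F_m}\le\|\delta\|_\infty^2\,N^{-c\varepsilon^2}.$$

The residuals may thus be chosen after the locations are seen. The predictor keeps the rule–residual form of the source paper: it is $f^\star+G$, where $G$ is the MLP output and depends only on the projections of the tokens onto $U_\star^\perp$.

### 3.2. The Threshold Is Sharp

**Theorem 3.2 (Converses).**

1. If $m>N$, then for any locations and any $B$, $\Delta_{F_m}=+\infty$ for Lebesgue-almost every $\delta$.
2. If $m\le N$ and $B\ge1$, then with probability at least $1-2^{-m}-o(1)$, every $\delta\in\{\pm1\}^m$ has $\Delta_{F_m}\ge(NB)^{-C'N/m}$, where $C'$ is a constant.

Theorems 3.1 and 3.2 together give the following.

**Corollary 3.3 (Sharp threshold).** Let $\psi$ be non-flat, $H\to\infty$, $H\le d$, $W_f\ge4$ and $B=N^C$. Suppose $m/N\to\lambda>0$. If $\lambda<1$, the supremum of $\Delta_{F_m}$ over admissible $\delta$ is $N^{-\Theta(1)}$ with high probability. If $\lambda>1$, it is $+\infty$ for all large $d$.

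Under these hypotheses, an MLP with only four units supports $(3-\varepsilon)Hd$ facts with vanishing gap. The source construction stores one fact at that width.

### 3.3. Exponential Rates at Lighter Loads

**Theorem 3.4 (Shared units with small weights).** Let $d_\perp\le D$ and $H\ge r+d_\perp$. Let $s$ be an integer with $1\le s\le\min\{m,d_\perp/576\}$, and let $W_f\ge2\lceil m/s\rceil$. Let $B\ge C_0\sqrt{d_\perp}$, where $C_0$ depends only on $\psi$, $B_\delta$ and the teacher's bounds. With probability at least $1-me^{-d_\perp/128}-m^2e^{-9d_\perp/(32s)}$, all admissible $\delta$ satisfy
$$\Delta_{F_m}\le8\|\delta\|_\infty^2\,m^2e^{-9d_\perp/(32s)}.$$

The source theorem has failure probability $2m^2e^{-d_\perp/128}$ and leading error term $me^{-25d_\perp/128}$. Whenever it is nonvacuous and $d_\perp\ge576$, the case $s=1$ improves both quantities. It uses $2m$ units and a budget of the same order.

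## 4. Proof Architecture and Implications

The attention layer stores facts on a hypersurface. We arrange the heads in blocks indexed by a Boolean cube, so that one signed sum of their leading terms cancels identically. Perturbing the queries, keys and values turns this sum into any member of a linear space of polynomials of dimension nearly $3Hd$. Some nonzero member vanishes at nearly $3Hd$ facts, and four ReLU units read out values in a thin neighborhood of its zero set. The remaining signed sums provide nearly $H$ features to the MLP.

The MLP stores facts with sawtooth functions. A sawtooth with $Q$ interior zero crossings uses $Q+3$ units, and each crossing can fit nearly $H$ values. This requires many facts to lie close to $Q$ parallel hyperplanes. A second-moment argument shows that almost all facts can be placed in such configurations, although the configurations have polynomially small total measure. The few remaining facts are handled separately.

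The two stores interact, because moving the heads changes the features seen by the MLP. We make the MLP solution continuous in those features and apply Brouwer's theorem to obtain an exact fit. Consequently, in the regime of Corollary 3.3, demanding Bayes-optimality costs no capacity to first order.

## Impact Statement

This work is theoretical. In the model studied, near-optimal test risk is compatible with nearly all parameters being devoted to arbitrary memorized values. Test risk alone is therefore weak evidence against memorization. We make no claim that training finds these solutions.

## A. Novelty Boundary and Relation to Prior Theory

### A.1. Relation to the Source Paper

The model, the coexistence gap, position-selective linear heads and the use of $U_\star^\perp$ come from Anonymous (2026). The main new result is Theorem 3.1, which rests on Propositions C.2 and D.1. The converses use standard dimension and covering arguments.

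### A.2. Relation to Memorization Capacity

Thin slabs through groups of points go back to Baum (1988). Bubeck et al. (2020) use them to fit $n$ real values in $\mathbb R^k$ with $4\lceil n/k\rceil$ ReLUs, and our treatment of leftover facts is a quantitative form of that construction. Ordering data along one direction is also a familiar device (Yun et al., 2019).

For smooth activations, Madden & Thrampoulidis (2023) linearize the network and subtract a second copy, which reaches half the parameter count. Our heads also realize a linearization, but the cancellation wastes an arbitrarily small fraction of the parameters.

Mahdavi et al. (2024), Nichani et al. (2024) and Garcia et al. (2026) prove storage bounds for transformer components up to constants or logarithms, under other architectures and recall criteria. They do not require Bayes-optimality on a rule.

### A.3. Sources of the Techniques

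Passing to a first-order term after an exact cancellation is the idea behind border rank (Bini et al., 1979). Our use of low-degree characters on a cube resembles the counting in the polynomial method (Croot et al., 2017). Upgrading a weak second-moment estimate by concentration is due to Frieze (1990). Exceptional projections of Gaussian samples are studied by Montanari & Zhou (2024).

### A.4. Claims Not Made

- We give no efficient algorithm and do not identify the optimal exponent of the gap.
- Theorem 3.1 needs a larger budget than the source theorem and does not cover bounded $H$ or $H>d$.
- For score maps that fail Definition 2.1, the constant in the attention term remains open.
- The threshold concerns arbitrary real values. Discrete labels may have a different one.
- Zeroing all MLP output weights restores $f^\star$. Since units are shared, we do not obtain deletion of single facts by zeroing coefficients.

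## B. Conventions and Standard Tools

The letter $C$ denotes exponents that depend at most on $\psi$ and may change between occurrences. Fixed multiplicative constants are absorbed into powers of $N$ (or $W$) for large $d$. All auxiliary choices are made measurably. We use the four-unit network
$$\zeta(u)=-\sigma(u+2)+2\sigma(u+1)-2\sigma(u-1)+\sigma(u-2).$$
It is 1-Lipschitz and bounded by $1$. It equals $u$ on $[-1,1]$ and vanishes for $|u|\ge2$.

**(T1) Gaussian polynomials.** Let $U\ne0$ be a polynomial of degree at most $j$ in a standard Gaussian vector. Then $\|U\|_{L^4}\le3^{j/2}\|U\|_{L^2}$ (Janson, 1997), and
$$\mathbb P(|U|\le t\|U\|_{L^2})=O(j\,t^{1/j})$$
(Carbery & Wright, 2001). The Hermite expansion gives two further facts. If $U$ is homogeneous, $\|U\|_{L^2}$ is at least the Euclidean norm of its monomial coefficients. For polynomials in $X$ and fixed $j$, $|U(X)|\le N^{O(j)}(1+\|X\|)^j\|U\|_{L^2}$.

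**(T2) Bounded differences** (McDiarmid, 1989). If a function $\Upsilon$ of $n$ independent variables changes by at most $1$ when one variable changes, then $\mathbb P(\Upsilon\le\mathbb E\Upsilon-t)\le e^{-2t^2/n}$.

**(T3) Symmetrization and contraction** (Ledoux & Talagrand, 1991). For i.i.d. random unit vectors $u_1,\dots,u_J$ and a $\Lambda$-Lipschitz function $F$,
$$\mathbb E\sup_{\|v\|=1}\Big|\frac1J\sum_jF(\langle u_j,v\rangle)-\mathbb EF(\langle u_1,v\rangle)\Big|\le\frac{4\Lambda}{\sqrt J}.$$

**(T4) Matrix Chernoff** (Tropp, 2015, Theorem 5.1.1). Independent positive semidefinite $k\times k$ matrices $M_i$ of norm at most $R$ satisfy $\mathbb E\|\sum M_i\|\le2\|\sum\mathbb EM_i\|+R\log k$.

**(T5) Least singular value** (Davidson & Szarek, 2001). For $s\le k$, a standard Gaussian $s\times k$ matrix has least singular value at least $\sqrt k-\sqrt s-t$, except with probability $e^{-t^2/2}$.

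**(T6) Pseudoinverses.** If $Y$ has linearly independent rows, then $\|Y^\dagger\|_F^2=\sum_i d_i^{-2}$, where $d_i$ is the distance from row $i$ to the span of the others. On the ball $\|\tilde Y-Y\|\le1/(2\|Y^\dagger\|)$, the matrix $\tilde Y^\dagger$ is a right inverse of $\tilde Y$, depends continuously on it, and has norm at most $2\|Y^\dagger\|$.

## C. Linear Spaces of Polynomials in the Attention Layer

**Definition C.1 (Code).** A random vector $Z=(x,y)\in\mathbb R^{k_0}\times\mathbb R^k$ is a *code* if its *address* $x$ is standard Gaussian and independent of its *payload* $y$, and $y$ is a concatenation of i.i.d. blocks. The block law must not depend on $d$. It must be centered, have identity covariance, and be a polynomial image of a Gaussian vector.

**Proposition C.2 (Features and storage from the same heads).** Fix $\alpha\in(0,1/10)$, and let $H\to\infty$ with $H\le d$. Put $\gamma=3$ if $\psi$ is non-flat and $\gamma=1$ otherwise. For large $d$ there are a polynomial code $Z(X)$ and a linear space $\mathcal V$ of polynomials, all of degree at most $C$, with
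$$k_0=\lceil\alpha H\rceil,\qquad(1-2\alpha)H\le k\le H,\qquad\dim\mathcal V\ge(1-4\alpha)\gamma Hd,$$
and with the following property. For each $\eta\in(0,1)$ and each $U\in\mathcal V$ with $\|U\|_{L^2}\le2$, there are $H-r$ heads and a linear image $(\hat Z,\hat U)$ of their outputs such that
$$\|\hat Z(X)-Z(X)\|+|\hat U(X)-U(X)|\le\eta N^C(1+\|X\|)^C\quad\text{for all }X.\tag{1}$$
The head parameters are continuous in $U$ and bounded by $N^C$, and their content parts lie in $U_\star^\perp$. The linear map does not depend on $U$ and has norm at most $(N/\eta)^C$.

*Proof.* Identify $U_\star^\perp$ with $\mathbb R^D$, and write $x_{t,i}$ for the coordinates of the projected tokens. Since $\psi^2$ is not constant, some $\rho$ has $\psi(\rho)\psi'(\rho)\ne0$, and necessarily $\rho\neq0$. The head with query $(a,e_L)$, key $(0,\rho e_1)$ and the $i$th content basis vector as value outputs
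$$\psi\big(\rho+\rho\langle a,x_L\rangle\big)\,x_{1,i}.\tag{2}$$
Unused heads are set to zero.

**General score maps.** Let $k'=H-3r-1\le D$. For $i\le k'$, use (2) with $a=\eta a_i$. Add one head that outputs $\psi(\rho)\sum_{i\le k'}x_{1,i}$.

Dividing the first $k'$ outputs by $\psi(\rho)$ approximates $Z=(x_{1,i})_{i\le k'}$, which we split into address and payload. Summing these outputs, subtracting the last head and dividing by $\eta\rho\psi'(\rho)$ approximates
$$U=\sum_{i\le k'}\langle a_i,x_L\rangle x_{1,i}.$$
These polynomials form a space of dimension $k'D$, and $\|U\|_{L^2}^2=\sum\|a_i\|^2$. Taylor's theorem gives (1).

**Non-flat score maps.**

*Step 1: Blocks.* Let $\nu=(2p+1)\ell+1$. Call $S\subseteq[\nu]$ *low* if $|S|\le\ell$ and *high* otherwise. Since $\ell<\nu/3$, we can fix $\ell$ so large that at most an $\alpha/3$ fraction of the subsets are low.

Use $k_0$ heads of the form (2) with $a=0$ for the address, and reserve their coordinates. Form $\lfloor(H-r-k_0)/2^\nu\rfloor$ blocks from the other heads, each indexed by $\omega\in\{\pm1\}^\nu$.

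For every block, role $\diamond\in\{\mathsf q,\mathsf k,\mathsf v\}$ and set $S$, introduce a vector $h_S^\diamond\in\mathbb R^D$. For low $S$, it is a basis vector reserved for that block, role and set alone. At most $2\alpha H+1$ coordinates are reserved in total. For high $S$, it is a *free* vector supported on the unreserved coordinates. With $\chi_S(\omega)=\prod_{i\in S}\omega_i$, put
$$\diamond_\omega=\sum_{S\text{ low}}\chi_S(\omega)h_S^\diamond+\eta\sum_{S\text{ high}}\chi_S(\omega)h_S^\diamond,$$
$$\Phi_R(\eta)=2^{-\nu}\sum_\omega\chi_R(\omega)\sum_{t<L}\langle\mathsf q_\omega,x_L\rangle^p\langle\mathsf k_\omega,x_t\rangle^p\langle\mathsf v_\omega,x_t\rangle\qquad(R\subseteq[\nu]).$$
By orthogonality of characters,
$$\Phi_R(\eta)=\sum_{t<L}\ \sum_{S_1\triangle\cdots\triangle S_{2p+1}=R}\eta^{\#\{i:\,S_i\text{ high}\}}\prod_{i=1}^p\langle h^{\mathsf q}_{S_i},x_L\rangle\prod_{i=p+1}^{2p}\langle h^{\mathsf k}_{S_i},x_t\rangle\cdot\langle h^{\mathsf v}_{S_{2p+1}},x_t\rangle.\tag{3}$$

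*Step 2: The payload.* Any $2p+1$ low sets cover at most $\nu-1$ elements, so $\Phi_{[\nu]}(0)=0$. Every other $R$ is a disjoint union of $2p+1$ low sets, some possibly empty. Hence $\Phi_R(0)$ is a nonzero polynomial with nonnegative coefficients.

Each of its monomials determines $R$, so these $2^\nu-1$ polynomials are linearly independent. They are centered, because each monomial contains exactly one value coordinate. Whitening them gives one payload block. Different blocks and the address use disjoint coordinates, so we obtain a code. Its payload dimension satisfies $k\ge(1-\alpha-o(1))(1-\alpha/3)H\ge(1-2\alpha)H$.

*Step 3: The space $\mathcal V$.* Let $h$ collect all free vectors, and put $U_h=\sum_{\rm blocks}\Phi_{[\nu]}'(0)$. This is linear in $h$.

For high $S$, the complement $[\nu]\setminus S$ has at most $2p\ell$ elements, so it is a disjoint union of $2p$ low sets. By (3), each scalar entry of $h$ therefore multiplies a nonzero homogeneous polynomial of degree $2p+1$ with nonnegative integer coefficients.

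A monomial of this polynomial identifies the entry:

- Its single unreserved factor gives the coordinate.
- Its $2p$ reserved factors give the block.
- The numbers of reserved factors of each role give the role of the entry.
- The symmetric difference of their sets is $[\nu]\setminus S$, which gives $S$.

Different entries thus have disjoint sets of monomials, and (T1) gives $\|U_h\|_{L^2}\ge\|h\|$. So $h\mapsto U_h$ is injective, and its image $\mathcal V$ has
$$\dim\mathcal V\ge3(1-\alpha-o(1))H\cdot(1-\alpha/3)\cdot(D-2\alpha H-1)\ge3(1-4\alpha)Hd.$$

*Step 4: Realization.* Given $U=U_h$ with $\|U\|_{L^2}\le2$, we have $\|h\|\le2$. Give head $\omega$ the query $\eta^2\mathsf q_\omega$, key $\mathsf k_\omega$ and value $\mathsf v_\omega$, with zero positional parts.

Non-flatness and linear growth imply $|\psi(u)-\kappa u^p|=O(|u|^{p+1})$ on all of $\mathbb R$. Therefore the $R$th Fourier coefficient of a block's outputs, divided by $\kappa\eta^{2p}$, equals
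$$\Phi_R(\eta)+O\big(\eta^2(1+\|X\|)^{2p+3}\big).$$
Whiten the coefficients with $R\ne[\nu]$ to obtain the payload part of $\hat Z$. Sum the coefficients with $R=[\nu]$ over blocks and divide by $\eta$ to obtain $\hat U$. Since $\Phi_{[\nu]}(0)=0$, expanding (3) in $\eta$ proves (1). ∎

## D. Localized Storage at One MLP Weight per Fact

Notation in this appendix is local, and no tokens appear.

**Proposition D.1 (Stable MLP storage).** Fix $\alpha\in(0,1/10)$. Let $Z,Z^1,\dots,Z^n$ be i.i.d. codes with $k\to\infty$ and $\alpha k\le k_0\le k$. Let $W\ge\alpha k/2$ and $n\le(1-3\alpha)kW$.

With high probability, the following holds for every $\delta\in[-1,1]^n$. For each tuple $\tilde Z$ with $\max_i\|\tilde Z^i-Z^i\|\le W^{-C}$, there is a sum $g_{\tilde Z}$ of at most $W$ ReLU units such that
$$g_{\tilde Z}(\tilde Z^i)=\delta_i\quad(i\le n),\qquad\mathbb E_Z\,g_{\tilde Z}(Z)^2\le W^{-\alpha^2/200}.$$
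Its parameters are continuous in $\tilde Z$ and bounded by $W^C$.

Write $Z^i=(x^i,y^i)$, and set
$$Q=\lceil4/\alpha\rceil,\qquad J=\Big\lfloor\frac W{Q+4}\Big\rfloor,\qquad s=\lfloor(1-\alpha)k\rfloor,\qquad c_0=\frac\alpha{20Q},$$
$$h=J^{-1-c_0},\qquad\theta=J^{-1/7},\qquad T=\log k,\qquad T_1=8(Q+1)T.$$
For large $k$ we have $JQs\ge(1-3\alpha)kW$. After adding dummy points, we may assume $n=JQs$. Note that $J\asymp W$, $T=O(\log J)$ and $n=O(W^2)$.

### D.1. Almost All Addresses Fit in Thin Parallel Slabs

For unit vectors in $\mathbb R^{k_0}$, let
$$\operatorname{sn}(u,v)=\sqrt{1-\langle u,v\rangle^2}=\|uu^\top-vv^\top\|,\qquad F(u,v)=\frac1{\max\{\operatorname{sn}(u,v),\theta\}}.$$
Put $\omega=1/(k_0-2)+16J^{-1/14}=o(1)$. A tuple $u=(u_1,\dots,u_J)$ of unit vectors is *spread* if
$$\operatorname{sn}(u_j,u_{j'})\ge2\theta\quad(j\ne j'),\qquad\sup_{\|v\|=1}\frac1J\sum_jF(u_j,v)\le1+\omega.\tag{4}$$
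Write $a_j(x)=\langle u_j,x\rangle/h$. An *arrangement* consists of a spread tuple and disjoint *cells* $G_{jl}\subseteq[n]$, for $j\le J$ and $1\le l\le Q$. Each cell has at most $s$ elements, and each $i\in G_{jl}$ satisfies
$$|a_j(x^i)-2lT|\le1,\qquad\sum_{j'\ne j}a_{j'}(x^i)^{-2}\le T_1^{-2}.\tag{5}$$

**Lemma D.2 (Crowded slabs).** With high probability, some arrangement covers all but $o(n)$ indices.

*Proof. Step 1: Spread tuples are common.* For uniform $u$ and fixed $v$, $\operatorname{sn}(u,v)^2$ has the $\mathrm{Beta}((k_0-1)/2,1/2)$ law. Hence
$$\mathbb P(\operatorname{sn}(u,v)\le t)\le t^{k_0-1},\qquad\mathbb EF(u,v)\le1+\frac1{k_0-2}.\tag{6}$$
As a function of $\langle u,v\rangle$, $F$ is $\theta^{-3}$-Lipschitz. For i.i.d. uniform $u_j$, (T3) and Markov's inequality show that the second condition in (4) fails with probability at most $1/4$. The first fails with probability at most $J^2(2\theta)^{k_0-1}=o(1)$. So the tuple is spread with probability at least $1/2$.

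*Step 2: A planted law.* Let $f_{v,l}$ be the density, relative to Gaussian measure, of a standard Gaussian conditioned on $|\langle v,x\rangle/h-2lT|\le1$. The conditioning event has probability $(1+o(1))2h/\sqrt{2\pi}$.

Draw a uniform tuple $u$ conditioned on being spread. Draw a uniform map $\pi:[n]\to[J]\times[Q]$ whose fibers all have size $s$. Then draw the $x^i$ independently, with density $f_{u_j,l}$ when $\pi(i)=(j,l)$. Let $\mathcal L_u$ be the joint density given $u$, and let $\mathcal L=\mathbb E_u\mathcal L_u$.

*Step 3: Its second moment is $e^{o(n)}$.* Inner products here are taken in Gaussian $L^2$. Bounding the bivariate normal density by its maximum, or bounding $f_{v,l}$ by its maximum, gives
$$\langle f_{v,l},f_{v',l'}\rangle\le\min\Big\{\frac{1+o(1)}{\operatorname{sn}(v,v')},\frac2h\Big\}.$$
Put $\bar f_u=(JQ)^{-1}\sum_{j,l}f_{u_j,l}$. If $u$ is spread, the triangle inequality shows that each $v$ has $\operatorname{sn}(u_j,v)<\theta$ for at most one $j$. When there is no such $j$, (4) gives $\langle\bar f_u,f_{v,l}\rangle\le1+\omega'$ for a deterministic $\omega'=o(1)$. In all cases,
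$$\langle\bar f_u,f_{v,l}\rangle\le1+\omega'+\frac2{Jh}\le J^{2c_0}.$$

Dropping the restriction on the fibers of $\pi$ gives
$$\mathcal L_u\le\Lambda\prod_i\bar f_u(x^i),\qquad\Lambda=\frac{(JQ)^n(s!)^{JQ}}{n!}\le(e\sqrt s)^{JQ}=e^{o(n)}.$$
We apply this bound to only one of the two factors:
$$\mathbb E[\mathcal L_u\mathcal L_{u'}]\le\Lambda\prod_{j,l}\langle\bar f_u,f_{u'_j,l}\rangle^s.$$
Average over $u'$, removing its conditioning at the cost of a factor $2$. By (6),
$$\mathbb E\mathcal L^2\le2\Lambda\big[(1+\omega')^{Qs}+J\theta^{k_0-1}J^{2c_0Qs}\big]^J.$$
Since $s\le k_0/\alpha$, the second term in brackets is at most $J^{1-(k_0-1)/7+k_0/10}\le1$. Therefore $\mathbb E\mathcal L^2\le2\Lambda2^J(1+\omega')^n=e^{o(n)}$.

*Step 4: Transfer to the Gaussian law.* Let $\Upsilon$ be the least number of indices left uncovered by an arrangement. Changing one address changes $\Upsilon$ by at most $1$, since that index can be removed from its cell.

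Under the planted law, the first condition in (5) holds for $(j,l)=\pi(i)$. Given $u$, $\pi$ and $a_j(x^i)$, the variable $a_{j'}(x^i)$ has density at most $hF(u_j,u_{j'})$. So the second condition fails with probability at most
$$\sum_{j'\ne j}\mathbb E\min\{1,T_1^2/a_{j'}(x^i)^2\}\le4T_1hJ(1+\omega)=:\phi=o(1).$$
Hence $\Upsilon\le2\phi n$ has planted probability at least $1/2$. By Cauchy–Schwarz, its Gaussian probability is at least $1/(4\mathbb E\mathcal L^2)=e^{-o(n)}$. Then (T2) forces $\mathbb E\Upsilon=o(n)$, and Markov's inequality finishes the proof. ∎

### D.2. Fitting Most Rows with a Short Vector

**Lemma D.3.** Let $Y$ have $n'$ linearly independent rows, let $e\in\mathbb R^{n'}$, and let $M\ge2$. There is $w$ with $\|w\|\le M^{3/2}\|Y^\dagger\|_F\|e\|_\infty$ such that $(Yw)_i=e_i$ for all but at most $2n'/M+1$ rows.

*Proof.* Let $E_0\subseteq\mathbb R^{n'}$ be spanned by the right singular vectors of $Y^\dagger$ with singular value at most $\|Y^\dagger\|_F\sqrt{M/n'}$. Its codimension is at most $n'/M$. The polytope
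$$\Big\{t\in[0,M]^{n'}:\ \sum_it_i=n',\ \ ((1-t_i)e_i)_i\in E_0\Big\}$$
contains the all-ones vector, so it has a vertex $t$. At most $n'/M+1$ coordinates of $t$ lie in $(0,M)$, and at most $n'/M$ equal $M$. The others vanish. Take $w=Y^\dagger((1-t_i)e_i)_i$ and use $|1-t_i|\le M$. ∎

### D.3. Proof of Proposition D.1

*Step 1: Events that do not involve $\delta$.* Choose an arrangement from Lemma D.2 as a function of the addresses, and discard the uncovered indices. The payloads are independent of this choice.

For an orthogonal projection $\Pi$, expand $y^\top\Pi y$ over single blocks and unordered pairs of blocks. The terms are uncorrelated, so the variance is $O(k)$, while the mean is $\operatorname{rank}\Pi$.

Discard $i$ if $\|y^i\|^2>2k$, or if the squared distance from $y^i$ to the span of the other payloads in its cell is less than $\alpha k/2$. That span has codimension at least $\alpha k$, so Chebyshev's inequality bounds both probabilities by $O(1/k)$. With high probability, $o(n)$ indices are discarded. By (T6), the matrix $Y_{jl}$ of remaining payloads in each cell has $\|Y_{jl}^\dagger\|_F^2\le2/\alpha$.

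For a covered index $i$, let $b_{ij}=T$ if $i\in\bigcup_lG_{jl}$, and let $b_{ij}=|a_j(x^i)|$ otherwise. By (5), $b_{ij}\ge T$ and $\sum_jb_{ij}^{-2}\le2/T^2$. Put
$$\Sigma_j=\sum_{i\text{ covered}}b_{ij}^{-2}\,y^i(y^i)^\top\mathbf 1\{\|y^i\|^2\le2k\}.$$
By (T4), $\mathbb E\sum_j\|\Sigma_j\|\le(4n+2Jk\log k)/T^2=O(n/\log k)$. Hence $\sum_j\|\Sigma_j\|=o(n)$ with high probability.

Let $s'=\lfloor k_0/3\rfloor$. With high probability, every address has distance at least $1/n$ from the span of any $s'$ others, since the union bound is $n^{s'+1}n^{-(k_0-s')}=o(1)$. Also, with high probability, $\|Z^i\|\le n$ for all $i$.

The rest of the proof is deterministic on these events. Fix $\delta\in[-1,1]^n$.

*Step 2: Payload weights.* For $i\in G_{jl}$, set
$$e_i=(-1)^l\delta_i-a_j(x^i)+2lT\in[-2,2].$$
Apply Lemma D.3 to each $Y_{jl}$ with $M=100Q/\alpha$. This gives vectors $w_{jl}$ of norm at most a constant $K=K(\alpha)$. Discard the indices of that cell with $\langle w_{jl},y^i\rangle\ne e_i$.

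Also discard every remaining $i$ for which $|\langle w_{jl},y^i\rangle|>b_{ij}/4$ for some pair $(j,l)$. The number of such indices is at most
$$16\sum_{j,l}w_{jl}^\top\Sigma_jw_{jl}\le16QK^2\sum_j\|\Sigma_j\|=o(n).$$
The set $E$ of all discarded indices satisfies $|E|\le2n/M+JQ+o(n)\le3n/M$.

*Step 3: Sawtooth networks.* Put $w_{j0}=w_{j,Q+1}=0$. Define affine functions
$$\lambda_{jl}(x,y)=a_j(x)-2lT+\langle w_{jl},y\rangle\quad(0\le l\le Q+1),\qquad\lambda_{j,-1}=\lambda_{j,Q+2}=0,$$
and the $(Q+3)$-unit network
$$g_j=\sum_{l=0}^{Q+2}(-1)^l\sigma(\lambda_{j,l-1}+\lambda_{jl}).$$
If exactly the units $0,\dots,l$ are active, the sum telescopes to $(-1)^l\lambda_{jl}$. In particular, it vanishes when all units are active, and also when none is.

Let $i\in G_{jl}\setminus E$. For $1\le l'\le Q+1$, the input of unit $l'$ at $Z^i$ is within $T/2$ of $2(a_j(x^i)-(2l'-1)T)$. Unit $0$ has input at least $2T-1$, and unit $Q+2$ has input at most $1-2T$. So exactly the units $0,\dots,l$ are active, and $g_j(Z^i)=\delta_i$.

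For $j'\ne j$, we have $|a_{j'}(x^i)|\ge T_1$. Each $\lambda_{j'l'}(Z^i)$ with $0\le l'\le Q+1$ then lies within $|a_{j'}(x^i)|/2$ of $a_{j'}(x^i)$. Hence $g_{j'}(Z^i)=0$. In both cases, every unit input has absolute value at least $1$.

*Step 4: Perturbed codes.* Suppose $\max_i\|\tilde Z^i-Z^i\|\le\varrho$. Form $\tilde Y$ and $\tilde e$ from the perturbed codes indexed by $G_{jl}\setminus E$, and replace $w_{jl}$ by
$$\tilde w_{jl}=w_{jl}+\tilde Y^\dagger(\tilde e-\tilde Yw_{jl}).$$
By (T6), this is continuous in $\tilde Z$ and moves $w_{jl}$ by at most $W^C\varrho$. If $\varrho$ is a sufficiently small inverse power of $W$, then $\|\tilde w_{jl}\|\le K+1$ and the signs in Step 3 persist. With the new weights, $\sum_jg_j(\tilde Z^i)=\delta_i$ for all $i\notin E$.

*Step 5: Population mass.* Let $R_j(y)=2(Q+1)T+\sum_l|\langle\tilde w_{jl},y\rangle|$. The telescoping identity gives
$$|g_j(x,y)|\le4(Q+3)R_j(y)\,\mathbf 1\{|a_j(x)|\le R_j(y)\}.$$
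By (T1), $\mathbb ER_j^4=O(T^4)$. The density of $a_j(x)$ is at most $h$, and that of $(a_j(x),a_{j'}(x))$ is at most $h^2F(u_j,u_{j'})$. Integrating first over $x$ and using (4), we get
$$\mathbb E\Big(\sum_jg_j\Big)^2=O(JhT^3+J^2h^2T^4)=O(J^{-c_0}T^4).\tag{7}$$

*Step 6: The discarded indices.* Split $E$ into groups of size at most $s'$. Since $s'\ge\alpha k/4$, at most $3n/(Ms')+1\le J/4$ groups are needed.

For a group $G$, there is a unit vector $v$ orthogonal to its addresses with $|\langle v,x^i\rangle|\ge n^{-3}$ for all $i\notin G$. Indeed, each such $x^i$ has a projection of length at least $1/n$ onto the orthogonal complement. A uniform $v$ in that complement therefore fails with total probability at most $2\sqrt{k_0}/n<1$.

The errors $r_i=\delta_i-\sum_jg_j(\tilde Z^i)$ are continuous in $\tilde Z$ and bounded by a fixed power $R$ of $W$. Let $\tilde X_G$ have the group's perturbed addresses as rows, and put
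$$\tilde v=v+\tilde X_G^\dagger\big(\tau r_G/R-\tilde X_Gv\big).$$
By (T6), $\|\tilde v-v\|\le W^C(\tau+\varrho)$. Add the function $R\,\zeta(\langle\tilde v,x\rangle/\tau)$ to the network.

For sufficiently small inverse powers $\tau,\varrho$ of $W$, this function equals $r_i$ on $G$ and vanishes at all other perturbed codes. Its squared $L^2$ norm is at most $4R^2\tau$. Take $\tau$ so small that the sum over groups has $L^2$ norm at most $1/W$.

The final network interpolates every value and has at most $J(Q+3)+J\le W$ units. Since $c_0\ge\alpha^2/100$, (7) gives the claimed mass bound. ∎

## E. Proof of the Main Upper Theorem

We prove Theorem 3.1. By rescaling the MLP output weights, it suffices to treat $\delta\in[-1,1]^m$ and to bound the gap by $N^{-c\varepsilon^2}$.

*Step 1: Dividing the facts.* Set $\alpha=\varepsilon/10$, and take $Z$, $\mathcal V$ and $\gamma$ from Proposition C.2. If $W_f\ge\alpha d$, let $W=W_f-4$ and $n=\lfloor(1-3\alpha)kW\rfloor$. Otherwise let $n=0$. In both cases,
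$$\dim\mathcal V-1+n\ge(1-5\alpha-o(1))H(\gamma d+W_f)\ge m$$
under either hypothesis of the theorem. Fix a partition $[m]=I\cup I'$ with $|I|<\dim\mathcal V$ and $|I'|\le n$.

Apply Proposition D.1 to the codes $Z(X^\mu)$ for $\mu\in I'$. If $I'$ is empty, use the zero network. Otherwise $N=O(W^2)$, so in either case the resulting networks satisfy
$$\|g_{\tilde Z}\circ Z\|_{L^2}^2\le N^{-\alpha^2/500}.\tag{8}$$
With high probability, $\|X^\mu\|\le N$ for all $\mu$. Choose a fixed power $R$ of $N$ that bounds $1+|g_{\tilde Z}(z)|$ for all permitted $\tilde Z$ and all $z$ within distance $1$ of some $Z(X^\mu)$.

*Step 2: A movable hypersurface.* Since $|I|<\dim\mathcal V$, we can choose $U_0\in\mathcal V$ of unit $L^2$ norm that vanishes at the locations in $I$. For $\mu\in I$, choose a unit-norm $U_\mu\in\mathcal V$ that vanishes at those in $I\setminus\{\mu\}$. Make each choice using only the locations at which vanishing is required.

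By independence, (T1) and a union bound, with high probability
$$|U_\mu(X^\mu)|\ge N^{-C}\quad(\mu\in I),\qquad|U_0(X^\mu)|\ge N^{-C}\quad(\mu\in I').$$
None of the events used so far depends on $\delta$. For $\beta\in[-1,1]^I$, define
$$U^\beta=U_0+\tau\sum_{\mu\in I}\beta_\mu\frac{U_\mu}{U_\mu(X^\mu)}.$$
If $\tau$ is a sufficiently small inverse power of $N$, then, using the pointwise bound in (T1),
$$\tfrac12\le\|U^\beta\|_{L^2}\le2,\qquad U^\beta(X^\mu)=\tau\beta_\mu\quad(\mu\in I),\qquad|U^\beta(X^\mu)|\ge3\tau\quad(\mu\in I').\tag{9}$$

*Step 3: Exact interpolation.* Apply Proposition C.2 to $U^\beta$, obtaining $\hat Z^\beta$ and $\hat U^\beta$. Take $\eta$ to be an inverse power of $N$ so small that the error in (1), at every fact, is below both $\tau/2$ and the radius allowed in Proposition D.1. Put $\tilde Z(\beta)=(\hat Z^\beta(X^\mu))_{\mu\in I'}$ and
$$G_\beta(X)=g_{\tilde Z(\beta)}\big(\hat Z^\beta(X)\big)+2R\,\zeta\big(\hat U^\beta(X)/\tau\big).$$
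For $\mu\in I'$, the second term vanishes by (9), so $G_\beta(X^\mu)=\delta_\mu$ for every $\beta$. For $\mu\in I$, we have $|\zeta(\hat U^\beta(X^\mu)/\tau)-\beta_\mu|\le1/2$. Hence
$$|G_\beta(X^\mu)-\delta_\mu-2R\beta_\mu|\le2R.$$
The continuous map
$$\beta\longmapsto\Big(\beta_\mu-\frac{G_\beta(X^\mu)-\delta_\mu}{2R}\Big)_{\mu\in I}$$
therefore sends $[-1,1]^I$ into itself. By Brouwer's theorem it has a fixed point, at which $G_\beta$ fits all $m$ residuals.

*Step 4: Risk and budget.* The networks $g_{\tilde Z}$ are $N^C$-Lipschitz. By (1) and (8), the first term of $G_\beta$ has $L^2$ norm at most $N^{-\alpha^2/1000}+\eta N^C$.

The second term has $L^2$ norm at most $2R\,\mathbb P(|\hat U^\beta|\le2\tau)^{1/2}$. If $j$ bounds the degrees in $\mathcal V$, then (T1), (1) and (9) give
$$\mathbb P(|\hat U^\beta|\le2\tau)\le\mathbb P(|U^\beta|\le3\tau)+\frac{\|\hat U^\beta-U^\beta\|_{L^2}^2}{\tau^2}\le O(\tau^{1/j})+\frac{\eta^2N^C}{\tau^2}.$$
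Choose first $\tau$ and then $\eta$ as sufficiently small inverse powers of $N$. Then $\|G_\beta\|_{L^2}\le N^{-\alpha^2/1000}+1/N$. For large $d$, this gives $\|G_\beta\|_{L^2}^2\le N^{-c\varepsilon^2}$ with an absolute $c>0$.

The other $r$ heads and the linear readout implement $f^\star$. The function $G_\beta$ uses at most $W_f$ ReLU units, each applied to an affine function of the head outputs. All parameters are bounded by $N^C$. Thus $f^\star+G_\beta\in\mathcal T_{\rm dec}(H,W_f,B)$. ∎

## F. Converses and Lighter Loads

### F.1. Proof of Theorem 3.2

The map $\Theta\mapsto(f_\Theta(X^\mu))_{\mu\le m}$ is locally Lipschitz from $\mathbb R^N$ to $\mathbb R^m$. If $m>N$, its image has measure zero. This proves the first claim.

For the second claim, all locations satisfy $\|X^\mu\|\le N$ with high probability. On this ball of inputs, $f_\Theta(X)$ is $(NB)^C$-Lipschitz in $\Theta\in[-B,B]^N$. So there is a deterministic grid of $(NB)^{CN}$ parameter vectors $\Theta'$ whose predictors approximate every member of the class within $1/4$ on the ball.

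Suppose $f_\Theta$ fits sign residuals and $\|f_\Theta-f^\star\|_{L^2}^2\le t$. For an approximating grid point, the set
$$\{X:\ \|X\|\le N,\ |f_{\Theta'}(X)-f^\star(X)|\ge1/2\}$$
contains all the locations and has measure at most $16t$. The probability that some grid point has these two properties is at most $(NB)^{CN}(16t)^m$. Taking $t=(NB)^{-CN/m}/32$ makes this $2^{-m}$. Since $m\le N$, the factor $32$ can be absorbed into the exponent. ∎

### F.2. Proof of Theorem 3.4

Write $k=d_\perp$, and normalize $\|\delta\|_\infty=1$. Heads of the form (2) with $a=0$ provide a standard Gaussian feature vector $Z\in\mathbb R^k$. Split the facts into $\lceil m/s\rceil$ fixed groups of size at most $s$. Put $\tau=\frac78\sqrt{k/s}-2$, so that $\tau-1\ge\frac34\sqrt{k/s}$.

By (T5), except with probability $me^{-k/128}$, the feature matrix $Z_G$ of every group has least singular value at least $\sqrt s(\tau+1)$. For $e\in[0,1]^G$, the vector
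$$b_e=Z_G^\dagger(\tau\mathbf 1+e/\sqrt s)$$
then has norm at most $1$. The unit $\sqrt s\,\sigma(\langle b_e,Z\rangle-\tau)$ takes the values $e$ on $G$.

Condition on such a matrix $Z_G$. The function $z\mapsto\sup_e\langle b_e,z\rangle$ is 1-Lipschitz and is at most $\langle b_0,z\rangle+\|(Z_G^\dagger)^\top z\|$. Its Gaussian mean is therefore at most $\|Z_G^\dagger\|_F\le1$. By Gaussian concentration, it exceeds $\tau$ at a given fact outside $G$ with probability at most $e^{-(\tau-1)^2/2}\le e^{-9k/(32s)}$. A union bound shows that, with the stated probability, all these units vanish at all facts outside their groups, for every $e$.

For each group, use one unit for the positive part of $\delta$ and subtract one for the negative part. This fits every fact. Each unit has squared $L^2$ norm at most $\frac s2e^{-\tau^2/2}$. The triangle inequality gives
$$\Delta_{F_m}\le(2\lceil m/s\rceil)^2\,\frac s2\,e^{-\tau^2/2}\le8m^2e^{-9k/(32s)}.$$
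All parameters are $O(\sqrt k)$. ∎
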